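# A shortest-path proof of the sign pattern theorem for multilinear 0–1 optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchheim, Crama and Rodríguez-Heck characterized the sign patterns for which the standard linearization of every multilinear 0–1 maximization problem on a given hypergraph has only integer optimal vertices. Their theorem equates this property with the balancedness of a constraint matrix, the absence of negative special cycles, and the integrality of a signed relaxation. We give a short, self-contained proof of all these equivalences. It uses no theorem on balanced matrices. We impose the inequalities of the negative monomials one at a time, and show that the first one to create a fractional vertex closes a shortest path into a negative special cycle.

**Keywords—** multilinear 0–1 optimization, standard linearization, signed hypergraph, balanced matrix, adjacent vertices

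## 1 Introduction

Let $H=(V,E)$ be a finite hypergraph whose edges have at least two vertices. We are concerned with the problem

$$\max_{x\in\{0,1\}^V} f(x)=\sum_{i\in V}c_ix_i+\sum_{e\in E}a_e\prod_{i\in e}x_i, \tag{1}$$

where the coefficients are real and every $a_e$ is nonzero. The *standard linearization*, which goes back to Fortet [9] and to Glover and Woolsey [11], among others, represents the monomial of $e$ by a variable $y_e$ subject to

$$y_e\le x_i\qquad\text{for all } i\in e, \tag{2}$$

$$y_e+\sum_{i\in e}(1-x_i)\ge 1. \tag{3}$$

Letting all variables range over $[0,1]$ gives a linear relaxation of (1). Buchheim, Crama and Rodríguez-Heck [2] determined when the signs of the coefficients $a_e$ alone force its optimal vertices to be integer.

Their proof reaches integrality in two stages. It first extracts a negative special cycle from a smallest unbalanced submatrix of the constraint matrix. It then invokes the theorem of Conforti and Cornuéjols [4] that balanced $0,\pm1$ matrices define integer generalized set covering polytopes. The usual proof of that theorem (see [5]) passes to set partitioning polytopes and analyzes the nonsingular matrix of a smallest counterexample. In the converse direction, [2] builds an objective function with a large penalty and a small perturbation, and estimates its value at all integer points.

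This note gives a simpler proof by arranging the implications differently. We go directly from a fractional vertex to a negative special cycle, and a single shortest-path argument replaces both stages above. For the converse we use a sum of slacks as the objective function, so that no parameters or estimates are needed. The only background is two elementary facts about polytopes, which are proved below.

## 2 Definitions and statement of the results

We use the terminology of [2]. A point $z=(x,y)$ has coordinates $z_i=x_i$ for $i\in V$ and $z_e=y_e$ for $e\in E$. A constraint is *tight* at a point if it holds there with equality.

**Definition 1.** A *sign pattern* is a vector $s\in\{-1,1\}^E$. It splits $E$ into the *positive* edges $E^+$ and the *negative* edges $E^-$ of the *signed hypergraph* $H(s)$. The function $f$ in (1) *has sign pattern $s$* if $s_ea_e>0$ for all $e$. Its *linearized form* is $L_f(x,y)=\sum_i c_ix_i+\sum_e a_ey_e$.

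**Definition 2.** The polytope $P_H$ consists of the points of $[0,1]^{V\cup E}$ that satisfy (2) and (3) for every edge. The larger polytope $P_{H(s)}$ is obtained by requiring (2) only for positive edges and (3) only for negative edges. The matrices $M_H$ and $M_{H(s)}$ have one row for each inequality (2) or (3) of the respective polytope, containing the coefficients of $x_i-y_e$ or of $y_e-\sum_{i\in e}x_i$.

**Definition 3.** A *Berge-cycle* is a sequence $(i_1,e_1,\dots,i_p,e_p,i_{p+1}=i_1)$ of $p\ge2$ distinct vertices and $p$ distinct edges with $i_k,i_{k+1}\in e_k$ for all $k$. It is *special* if each $e_k$ contains exactly two of $i_1,\dots,i_p$. It is *negative* if an odd number of its edges are negative.

**Definition 4.** A $0,\pm1$ matrix is *balanced* if each of its submatrices with exactly two nonzeros in every row and column has entry sum divisible by four.

**Theorem 1** (Buchheim, Crama and Rodríguez-Heck [2]). *For every hypergraph $H$ as above and every sign pattern $s$, the following are equivalent:*

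- (a) *Whenever $f$ has sign pattern $s$, all vertices of $P_H$ that maximize $L_f$ are integer.*
- (b) *The matrix $M_{H(s)}$ is balanced.*
- (c) *There is no negative special cycle in $H(s)$.*
- (d) *All vertices of $P_{H(s)}$ are integer.*

Section 3 contains the proof. For completeness, we recall how [2] deduces the unsigned version.

**Corollary 1.** *The following are equivalent: (a) all vertices of $P_H$ are integer; (b) $M_H$ is balanced; (c) $H$ has no Berge-cycle.*

*Proof.* Each condition says that the condition with the same letter in Theorem 1 holds for all $s$.

For (a), each vertex of $P_H$ is optimal for a nonempty open set of linear objectives, hence for one with all $a_e\ne0$.

For (c), a shortest Berge-cycle is special, because an edge containing a third vertex of the cycle would give a shortcut. A suitable choice of $s$ makes it negative.

For (b), each $M_{H(s)}$ is a submatrix of $M_H$. Conversely, let $B$ be a submatrix of $M_H$ with two nonzeros per row and column. If $B$ uses both a row (2) and the row (3) of the same edge, these rows form a $2\times2$ block with sum zero, and $B$ has no other nonzeros in the rows and columns of this block. Deleting all such blocks preserves the sum and leaves a submatrix of some $M_{H(s)}$. □

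The quadratic cases of these results go back to Hansen and Simeone [12] and to Padberg [15]. The equivalence of (b) and (d) in Theorem 1 was stated by Crama [6]; see [2] for its history. The Berge-acyclicity criterion was obtained independently by Del Pia and Khajavirad [7], and is treated for more general linearizations in [13].

Several ingredients of our proof have earlier sources. Adding one inequality at a time is the principle of the double description method [14]. Studying a segment of the polytope obtained by dropping one constraint is part of the classical integrality proof for balanced matrices [1, 5]. Connectivity conditions for adjacent vertices, proved by switching one component, appear in Chvátal [3] for stable sets and in Padberg [15] for quadratic problems. Del Pia and Xu [8] recently gave such a condition for $P_H$, and the links used below are analogous to their generating edges. Proposition 1 and the half-integer point in Proposition 3 come from [2]. Our contribution is to combine the one-at-a-time induction and connectivity with a shortest path, which yields the special cycle directly, and to use the resulting order of implications.

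## 3 Proof of the theorem

We prove (d)⇒(a), (c)⇒(d), (a)⇒(b) and (b)⇒(c), in this order. For $x\in[0,1]^V$, put

$$\varphi_e(x)=\begin{cases}\min_{i\in e}x_i & \text{if } e\in E^+,\\[2pt] \max\{0,\;1-\sum_{i\in e}(1-x_i)\} & \text{if } e\in E^-.\end{cases}$$

The second expression never exceeds the first, so $(x,\varphi(x))\in P_H$.

**Proposition 1.** *Condition (d) implies condition (a).*

*Proof.* Let $f$ have sign pattern $s$. For fixed $x$, the unique best choice of $y$ in $P_{H(s)}$ is $\varphi(x)$. Hence all maximizers of $L_f$ over $P_{H(s)}$ lie in $P_H\subseteq P_{H(s)}$. The two polytopes therefore have the same optimal face, and its vertices are integer by (d). □

The main step uses two standard facts.

**Lemma 1.** *Let $Q$ be a polytope given by finitely many linear inequalities.*

- (i) *If intersecting $Q$ with a closed half-space creates a new vertex, then two adjacent vertices of $Q$ lie strictly on opposite sides of the bounding hyperplane.*
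- (ii) *If $u$ and $v$ are adjacent binary vertices of $Q$, then no third binary vector is tight for all constraints that are tight at both $u$ and $v$.*

*Proof.* (i) The new vertex lies in the relative interior of a face $F$ of $Q$ of positive dimension. Being a vertex of the intersection, it lies on the hyperplane and is the only point of the affine hull of $F$ to do so. Thus $F$ is a segment crossing the hyperplane.

(ii) These constraints, read as equations, define the line through $u$ and $v$. On this line, a coordinate in which $u$ and $v$ differ is binary only at $u$ and $v$. □

**Proposition 2.** *Condition (c) implies condition (d).*

*Proof.* The bounds and the inequalities (2) of the positive edges define an integer polytope. Indeed, the fractional coordinates of any of its points can be shifted together by a small amount in either direction.

Now impose the inequalities (3) of the negative edges one at a time. Suppose that the current polytope $Q$ is integer, and that the inequality of $g\in E^-$ creates a fractional vertex. We construct a negative special cycle.

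By Lemma 1(i), $Q$ has adjacent binary vertices $u,v$ such that the left-hand side of (3) for $g$ is $0$ at $u$ and at least $2$ at $v$. With $D=\{i\in V:u_i\ne v_i\}$, this means that

$$u_g=0,\qquad u_i=1\ \text{ for all } i\in g,\qquad v_g+|g\cap D|\ge2. \tag{4}$$

Call an edge $e$ a *link* if either

- $e$ is positive and $u_e\ne v_e$, or
- $e$ is negative and its inequality (3) has already been imposed and is tight at both $u$ and $v$.

In particular, $g$ is not a link. If $e$ is a positive link, then one of $u,v$ equals $1$ on all vertices of $e$. If $e$ is a negative link, then neither $u$ nor $v$ vanishes on two vertices of $e$. So for every link $e$ and all distinct $i,j\in e\cap D$,

$$u_i\neq u_j\iff e\text{ is negative}. \tag{5}$$

A *path* is a sequence $(i_1,e_1,\dots,e_{p-1},i_p)$, with $p\ge1$, of vertices of $D$ and links such that $i_k,i_{k+1}\in e_k$ for $k<p$.

*Some path joins two distinct vertices of $g$.* By (4) we can choose $r\in g\cap D$. Let $K\subseteq D$ be the set of vertices reachable from $r$ by a path. Let $w$ be the binary vector that agrees with $v$ on the coordinates indexed by $K$ and by the links meeting $K$, and with $u$ on all other coordinates. Consider a constraint of $Q$ that is tight at both $u$ and $v$.

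- Suppose it is an inequality (2) or (3) of a link $e$. If $e$ meets $K$, then $e\cap D\subseteq K$, so $w$ agrees with $v$ on the variables of the constraint. Otherwise $w$ agrees with $u$ on them.
- Any other such constraint is a bound, or is $y_e\le x_i$ with $u_i=u_e=v_e=v_i$. Then $u$, $v$ and $w$ agree on its variables.

In every case the constraint is tight at $w$. Since $w_r\ne u_r$, Lemma 1(ii) gives $w=v$. Hence $K=D$ and $v_g=w_g=u_g=0$. Now (4) gives $|g\cap D|\ge2$, which proves the claim.

*A shortest such path gives the cycle.* Let $(i_1,e_1,\dots,e_{p-1},i_p)$ be shortest among all paths joining two distinct vertices of $g$. Its vertices are distinct, $e_k$ contains none of them except $i_k,i_{k+1}$, and $g$ contains none except $i_1,i_p$, since otherwise there would be a shorter such path. In particular, the links $e_k$ are distinct, and appending $e_p=g$ gives a special cycle.

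By (5), the value of $u$ changes along the path exactly at the negative links. By (4), it is $1$ at both ends. So the path has an even number of negative links, and $g$ makes the cycle negative. This contradicts (c). □

When all edges are negative, the face $y=0$ of $P_{H(s)}$ becomes the set covering polytope of $H$ after complementing $x$. Proposition 2 thus includes the classical integrality of this polytope for balanced hypergraphs [1, 10].

The remaining two implications are direct verifications.

**Proposition 3.** *Condition (a) implies condition (b).*

*Proof.* Let $B$ be a submatrix of $M_{H(s)}$ with two nonzeros per row and column, and let $J\subseteq V\cup E$ index its columns. Put $\hat x_i=\frac12$ for $i\in V\cap J$ and $\hat x_i=1$ otherwise, and let $\hat z=(\hat x,\varphi(\hat x))\in P_H$. Let $T$ be the set of constraints of $P_{H(s)}$ that are tight at $\hat z$, leaving out the bounds $y_e\le1$.

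By the definition of $\varphi$, each $y_e$ occurs in some member of $T$. These members bound $y_e$ only from above if $e$ is positive (as $\hat z_e\ge\frac12$), and only from below if $e$ is negative. Hence minus the sum of the slacks of $T$ equals, up to a constant, $L_f$ for some $f$ with sign pattern $s$. The sum of the slacks is nonnegative on $P_H$ and vanishes at $\hat z$. By (a), it vanishes at a binary vertex $z$, so all of $T$ is tight at $z$. In particular, $z_i=1$ for $i\in V\setminus J$.

Put $t_j=2z_j-1\in\{-1,1\}$ for $j\in J$, and consider a row of $B$.

- If it comes from $y_e\le x_i$, then $e,i\in J$ and $\hat z_e=\hat z_i=\frac12$. The inequality belongs to $T$, so $t_e=t_i$.
- If it comes from (3), then $e\notin J$, because the column of $y_e$ in $M_{H(s)}$ has only one nonzero. Thus $e$ has exactly two vertices $i,j$ in $J$. Both (3) and $y_e\ge0$ belong to $T$, so $z_i+z_j=1$ and $t_i=-t_j$.

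Therefore $Bt=0$. The column sums $b_j$ of $B$ are even, so $\sum_j b_j\equiv\sum_j b_jt_j=0\pmod 4$. □

**Proposition 4.** *Condition (b) implies condition (c).*

*Proof.* Consider a special cycle $(i_1,e_1,\dots,i_p,e_p,i_1)$ with $q$ negative edges. Select the columns of its vertices and of its positive edges. Select the row (3) of each negative $e_k$, and the rows $y_{e_k}\le x_{i_k}$ and $y_{e_k}\le x_{i_{k+1}}$ of each positive $e_k$. Because the cycle is special, this submatrix has two nonzeros per row and column. Its entries sum to $-2q$, so $q$ is even by (b). □

Propositions 1–4 together prove Theorem 1.

## References

[1] C. Berge. Balanced matrices. *Mathematical Programming*, 2:19–31, 1972.

[2] C. Buchheim, Y. Crama, and E. Rodríguez-Heck. Berge-acyclic multilinear 0–1 optimization problems. *European Journal of Operational Research*, 273(1):102–107, 2019. Our comparisons refer to the manuscript of December 5, 2016.

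[3] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18(2):138–154, 1975.

[4] M. Conforti and G. Cornuéjols. Balanced 0,±1-matrices, bicoloring and total dual integrality. *Mathematical Programming*, 71(3):249–258, 1995.

[5] M. Conforti, G. Cornuéjols, and K. Vušković. Balanced matrices. *Discrete Mathematics*, 306(19–20):2411–2437, 2006.

[6] Y. Crama. Concave extensions for nonlinear 0–1 maximization problems. *Mathematical Programming*, 61(1):53–60, 1993.

[7] A. Del Pia and A. Khajavirad. The multilinear polytope for acyclic hypergraphs. *SIAM Journal on Optimization*, 28(2):1049–1076, 2018.

[8] A. Del Pia and Z. Xu. The one-skeleton of multilinear polytopes and their standard relaxations. arXiv:2611.15785, 2026.

[9] R. Fortet. Applications de l'algèbre de Boole en recherche opérationnelle. *Revue Française de Recherche Opérationnelle*, 4(14):17–26, 1960.

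[10] D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim. On balanced matrices. *Mathematical Programming Study*, 1:120–132, 1974.

[11] F. Glover and E. Woolsey. Converting the 0-1 polynomial programming problem to a 0-1 linear program. *Operations Research*, 22(1):180–182, 1974.

[12] P. Hansen and B. Simeone. Unimodular functions. *Discrete Applied Mathematics*, 14(3):269–281, 1986.

[13] C. Hojny, M. E. Pfetsch, and M. Walter. Integrality of linearizations of polynomials over binary variables using additional monomials. arXiv:1911.06894, 2019.

[14] T. S. Motzkin, H. Raiffa, G. L. Thompson, and R. M. Thrall. The double description method. In *Contributions to the Theory of Games II*, pages 51–73. Princeton University Press, 1953.

[15] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45(1–3):139–172, 1989.
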